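# Minimal imaging time for recovering complete connectivity in linear neuronal networks from sparse activity sampling

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how long a network of $N$ neurons must be imaged to recover its connectivity when only a fraction $p$ of the neurons can be seen in each frame. We treat the stationary linear Gaussian model with exact readout, in the worst case over stable networks whose input weight vectors have norm at most $w$. Fix $w$, a sufficiently small error tolerance and a bound on the relaxation time, and let $p$ be below a threshold depending on $w$. A closed-loop strategy then succeeds in $\mathrm{poly}(N)(1+w^2)^{2/p}$ frames, and every strategy needs at least $(1+w^2)^{c/p}$, with $c>0$ absolute. Random shotgun sampling succeeds in $N^{O(\log(1+w^2)/p)}$ frames. For $p\ge N^{-1/5}$, this exponent is optimal up to a constant among schedules fixed in advance. Block-wise round-robin scanning with dwell time at least $N$ needs time exponential in $N$. If instead the connectivity matrix has spectral norm at most one, two random neurons per frame suffice in polynomial time. The upper bounds come from one estimator, which needs no separate bound on the activity variance and depends on the relaxation time only through its logarithm.

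**Keywords** Functional connectivity · Shotgun sampling · Closed-loop imaging · Non-normal amplification · Minimax estimation

## 1 Introduction

Inputs from unrecorded neurons can be mistaken for connections between recorded ones. Shotgun sampling addresses this by moving a small field of observation through the whole population (Turaga et al. 2013; Soudry et al. 2015). Mishchenko (2016) gave conditions under which the resulting estimates are consistent, and Simeon (2026) studied which incomplete coverage patterns still identify a linear network. The usefulness of the approach depends on a further quantity: the imaging time it requires.

For a linear network with nearly uncorrelated activity, Mishchenko (2016, Eq. 28) found the variance of an estimated weight onto neuron $i$ to be

$$\frac{1+(1-p)\|W_i\|^2}{p^2T},\tag{1}$$

where $W_i$ is that neuron's input weight vector and $T$ is the number of frames. He recommended a block-wise round-robin scan and asked whether different imaging strategies converge at different speeds. The preprint of Soudry et al. (2015) asks how observations should be focused adaptively.

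Statistical work on autoregressions with missing entries includes Loh and Wainwright (2012), Rao et al. (2017), Jalali and Willett (2018) and Ruwanpathirana et al. (2026). The closest result is that of Dalle and De Castro (2022). They prove that the factor $p^{-2}$ is optimal for independent sampling when the spectral norm of the connectivity matrix is bounded below one. That assumption excludes transient amplification, which is central to many models of cortical dynamics (Ganguli et al. 2008; Murphy and Miller 2009). A stable network with bounded weights can have variances exponential in $N$. With complete observation, such networks are still learnable in polynomial time (Simchowitz et al. 2018; Tsiamis and Pappas 2021). The exponentially hard systems of Tsiamis and Pappas rely on noise that does not reach every coordinate.

Here we determine the cost of sparse observation in the linear model, allowing arbitrary amplification, up to polynomial factors and constants in the exponent. Put $\kappa=\log(1+w^2)$. For fixed $w$, tolerance and relaxation-time bound, and for $p\le p_0(w)$, the worst-case imaging times are as follows.

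| Strategy | Frames necessary | Frames sufficient |
|---|---|---|
| Best closed-loop strategy | $e^{c\kappa/p}$ | $\mathrm{poly}(N)\,e^{2\kappa/p}$ |
| Best schedule fixed in advance | $N^{c\kappa/p}$, if $p\ge N^{-1/5}$ | $N^{O(\kappa/p)}$, by shotgun sampling |
| Round-robin, dwell time $\ge N$ | $e^{c\kappa N}$ | not studied |

Thus the factor $1+w^2$ suggested by (1) is, in the worst case, raised to a power of order $1/p$, and the choice of strategy changes the growth rate of the imaging time.

The argument builds on several known ideas. The tracking bound uses the volume balance familiar from data-rate theorems (Nair and Evans 2004) and greedy log-determinant sensor selection (Shamaiah et al. 2010). Filtering with random data loss and known dynamics was studied by Sinopoli et al. (2004). Our gradient estimate combines coordinate sampling (Cesa-Bianchi et al. 2011) with correction by a forecast (Robins et al. 1994). The main new steps are tracking bounds that depend only on row norms, a reduction from learning to tracking with an incorrect model, and networks that hide a coupling from every adaptive observer.

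Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 discusses their scope. The longer proofs are in the appendices.

## 2 Materials and methods

### 2.1 The linear model and the class of networks

The activity is the stationary solution of

$$X_{t+1}=WX_t+\xi_t,\qquad \xi_t\ \text{i.i.d. }\mathcal N(0,I_N).\tag{2}$$

For $w>0$ and $\tau\ge1$, let $\mathcal C(w,\tau)$ be the set of matrices whose rows have Euclidean norm at most $w$ and whose spectral radius is at most $1-1/\tau$. Every stable matrix with such rows belongs to this class for some $\tau$.

We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $e_i$ for coordinate vectors. The tolerance satisfies $0<\epsilon\le\min(1,w/4)$. We set

$$\kappa=\log(1+w^2),\qquad \Lambda=(1+w)N\log\frac{4(1+w)N\tau}{\epsilon}.$$

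The letters $c,C$ denote positive absolute constants that may change between occurrences. The threshold $p_0(w)>0$ depends only on $w$.

### 2.2 Imaging strategies

Fix $2\le k\le N$ and put $p=k/N$. In frame $t=1,\dots,T$, a *strategy* chooses a set $S_t$ of at most $k$ neurons and reads $X_{it}$ exactly for $i\in S_t$. It may be randomized and may know $N,k,w,\tau,\epsilon$. It does not stimulate the network.

A *closed-loop* strategy may use earlier readings to choose $S_t$. An *open-loop* strategy may not. We consider two open-loop strategies in particular.

- *Shotgun sampling* images $k$ independent, uniformly drawn neurons in each frame, with repetitions allowed.
- *Block-wise round-robin* partitions the neurons into blocks of size $k/2$. It images one pair of blocks at a time, holding each pair for $T_b$ consecutive frames.

A strategy *succeeds* if some estimator based on its record satisfies $\|\hat W-W\|_F\le\epsilon$ with probability at least $0.9$ for every $W$ in the class.

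### 2.3 Connectivity estimation by forecasts and cutting planes

The estimator tests a sequence of trial matrices $A$. Its parameters $b,D,M$ are fixed in Lemma 1 and Appendix B.

**Forecasts.** For a positive semidefinite matrix $Q$, let

$$Q^{|i}=Q-Qe_ie_i^\top Q/Q_{ii},$$

with $Q^{|i}=Q$ if $Q_{ii}=0$. The Kalman filter for $A$ starts from $\hat X=0$ and $Q=bI$. It processes each imaged neuron $i$ with $Q_{ii}>0$ by

$$\hat X\leftarrow\hat X+Qe_i(X_{it}-\hat X_i)/Q_{ii},\qquad Q\leftarrow Q^{|i}.$$

After each frame it sets $\hat X\leftarrow A\hat X$ and $Q\leftarrow AQA^\top+I$.

Running the filter on frames $t-D',\dots,t-1$ gives a forecast $\hat X_t$ and a final matrix $P$. The matrix $P$ does not depend on the values read. Put $d_s=X_{s+1}-AX_s$. By induction over the updates, $X_t-\hat X_t$ is the image of $(b^{-1/2}X_{t-D'},d_{t-D'},\dots,d_{t-1})$ under a matrix $F$ with $FF^\top=P$. Hence, even when $A\ne W$,

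$$\|X_t-\hat X_t\|^2\le\|P\|\Big(b^{-1}\|X_{t-D'}\|^2+\sum_{s=t-D'}^{t-1}\|d_s\|^2\Big).\tag{3}$$

**Flagged times.** At certain flagged times $t$, the estimator has a forecast with $\|P\|\le M$ and three independent uniform *probes*: neurons $i,j$ in frame $t$ and neuron $l$ in frame $t+1$.

Under shotgun sampling, run the filter on the $D$ frames before $t$ and flag $t$ if $\|P\|\le M$. The probes are the first two draws of frame $t$ and the first draw of frame $t+1$.

In closed loop, first compute the *greedy schedule* for $A$. It chooses each of the $k$ neurons of a frame in turn to maximize the current $Q_{ii}$, and ends after the first number $D'$ of frames giving $\|P\|\le M$. Lemma 1 will give $D'\le D$. Mark each time independently with probability $1/(4D)$, and flag a marked time if no other mark lies within distance $D+1$. Before each flagged time, run the greedy schedule, and then take the probes. The frames used by different flagged times are disjoint.

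**Cuts.** At a flagged time, form

$$\begin{aligned}
\tilde X&=\hat X_t+Ne_ie_i^\top(X_t-\hat X_t),\\
\tilde X'&=\hat X_t+Ne_je_j^\top(X_t-\hat X_t),\\
\tilde Y&=A\hat X_t+Ne_le_l^\top(X_{t+1}-A\hat X_t),\\
G_t&=(\tilde Y-A\tilde X)\tilde X'^\top .
\end{aligned}\tag{4}$$

Set $G_t=0$ at other times. Averaging (4) over the probes gives $d_tX_t^\top$, the least-squares descent direction under complete observation. A weighted sum $G$ of these matrices defines the half-space $\{W':\langle G,W'-A\rangle\ge0\}$. The ellipsoid method uses these half-spaces to locate $W$.

## 3 Results

### 3.1 Imaging times of closed-loop, shotgun and round-robin strategies

Theorems 1–3 concern the class $\mathcal C(w,\tau)$, under the conventions of Section 2.

**Theorem 1 (all strategies)**

*(a) There is a successful closed-loop strategy with*
$$T\le\Lambda^C\epsilon^{-2}(1+w^2)^{2/p}.$$

*(b) If $p\le p_0(w)$, every successful strategy has*
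$$T\ge\epsilon^{-2}(1+w^2)^{c/p}.$$

**Theorem 2 (open-loop strategies)** *Let $p\le p_0(w)$.*

*(a) Shotgun sampling succeeds with $T\le\epsilon^{-2}\Lambda^{C\kappa/p}$.*

*(b) If also $p\ge N^{-1/5}$, every successful open-loop strategy has $T\ge N^{c\kappa/p}$.*

**Theorem 3 (round-robin)** *Let $p\le p_0(w)$ and $T_b\ge N$. Block-wise round-robin, with any order of block pairs, succeeds only if $T\ge\epsilon^{-2}(1+w^2)^{cN}$.*

**Theorem 4 (no amplification)** *On the subclass of $\mathcal C(1,\tau)$ with $\|W\|\le1$, shotgun sampling succeeds with $T\le\Lambda^C\epsilon^{-2}$ for every $k\ge2$.*

The estimators use at most $\Lambda^C$ operations on real numbers per frame. The lower bounds use only nilpotent networks, and they also hold when error is measured in the spectral norm.

**Corollary 1** *Fix $w,\tau,\epsilon$, and let $p$ depend on $N$. Imaging time polynomial in $N$ is attainable in closed loop if and only if $\liminf p\log N>0$. It is attainable in open loop if and only if $\liminf p>0$.*

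*Proof* Theorem 1 gives the first statement. For the second, sufficiency follows from Theorem 2(a), discarding observations if necessary. If $p\to0$ along a subsequence, use Theorem 2(b) where $p\ge N^{-1/5}$ and Theorem 1(b) elsewhere. □

### 3.2 Tracking the activity is enough to learn the connectivity

The first step concerns only the filter recursion. The trial matrix need not be stable.

**Lemma 1** *Let $b\ge2$ and $D=\lceil2N\log(1+b)\rceil+1$.*

*(a) If the rows of $A$ have norm at most $(1+1/N)w$, the greedy schedule reaches $\|P\|\le M$ within $D$ frames, where*
$$M=1+17w^2N^3(1+w^2)^{1/p}.$$

*(b) If the rows of $A$ have norm at most $2w$ and $p\le p_0(w)$, then $D$ shotgun frames give $\|P\|\le M$ with probability at least $1/2$, where*
$$M=1+4w^2N(8N^2)^{1+48\kappa/p}.$$

*(c) If $\|A\|\le1+1/(2N)$, the conclusion of (b) holds for every $k\ge2$ with $M=1+16N^2$.*

*Proof* See Appendix A. □

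An incorrect trial matrix can make the forecast errors very large. By (3), however, these errors are controlled by the residuals $d_s$, and the same residuals carry the evidence against $A$. Signal and error therefore grow together, which leads to the following reduction.

**Proposition 1** *In the settings of Theorems 1(a), 2(a) and 4, take $M$ from parts (a), (b) and (c) of Lemma 1, respectively. The procedure of Section 2.3 succeeds with $T\le\Lambda^CM^2/\epsilon^2$.*

*Proof* See Appendix B. □

Substituting the values of $M$, and taking $p_0(w)\le\kappa$, proves the three upper bounds.

### 3.3 Amplified activity can mask a coupling

Let $W_0$ be nilpotent, and let $u,v$ be orthonormal vectors with

$$W_0u=W_0v=0,\qquad v^\top W_0=0.\tag{5}$$

Put $W_\pm=W_0\pm2\epsilon uv^\top$. These matrices are nilpotent because $W_\pm^2=W_0^2$. Let $Z$ be the stationary solution of

$$Z_{t+1}=W_0Z_t+(I-uu^\top-vv^\top)\xi_t.$$

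**Definition 1** A pattern $(S_1,\dots,S_T)$ is *$M$-masked* if all vectors $a_t$ supported on $S_t$ satisfy

$$\operatorname{Var}\Big(\sum_ta_t^\top Z_t\Big)\ge M\sum_t\big[(u^\top a_t)^2+(v^\top a_t)^2\big].$$

**Lemma 2** *If a strategy can produce only $M$-masked patterns, the total variation distance between its records under $W_+$ and $W_-$ is at most $2\epsilon\sqrt T/M$.*

*Proof* See Appendix C. □

The two networks are $4\epsilon$ apart, so success on both requires total variation at least $0.8$. If both belong to the class, Lemma 2 gives

$$T\ge0.16\,M^2/\epsilon^2.\tag{6}$$

Appendix C constructs two kinds of masks. The first spreads amplified noise over the entire population, in more dimensions than one frame can resolve. The second uses many feedforward chains, some of which an open-loop schedule misses at each moment.

## 4 Discussion and conclusions

In the linear model, the inverse-square law in the observed fraction does not extend uniformly to stable networks with bounded input strength. The worst-case cost is exponential in $1/p$ for every $w>0$. Small row norms do not prevent this, because many neurons can amplify the same pattern together. Theorem 4 shows that amplification is necessary for the effect.

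There is also a positive conclusion. At any fixed observed fraction and input strength, every stable network can be learned in time polynomial in $N$ and $\log\tau$, even if its variances are exponentially large. With closed-loop imaging, the degree of the polynomial does not depend on $p$, and about $N/\log N$ neurons per frame suffice. The useful rule is to image the neurons that the current model predicts least well. Long dwell times can be harmful because they let fluctuations grow unseen.

These are worst-case statements. The hard networks have a very large dynamic range, and they do not contradict (1) in the weakly correlated regime for which it was derived. We have not treated spiking, saturation or measurement noise. The polynomial factors in our estimator are too large for direct use in experiments, and the exact constants in the exponents remain open.

## Appendix A: Proof of the tracking bounds

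For $s>0$ and $0<\alpha<1$, put $\Phi_s(Q)=\log\det(I+Q/s)$ and $\Psi(Q)=\operatorname{tr}Q^\alpha$. One observation gives

$$\Phi_s(Q^{|i})\le\Phi_s(Q)-\log(1+Q_{ii}/s),\qquad \Psi(Q^{|i})\le\Psi(Q)-Q_{ii}^\alpha.\tag{7}$$

This is trivial if $Q_{ii}=0$. Otherwise, the matrix determinant lemma and Jensen's inequality give

$$\frac{\det(sI+Q^{|i})}{\det(sI+Q)}=\frac{[sQ(sI+Q)^{-1}]_{ii}}{Q_{ii}}\le\frac{s}{s+Q_{ii}},$$

which is the first inequality. The second follows by integration, since $\int_0^\infty\log(1+x/s)s^{\alpha-1}ds$ is a fixed positive multiple of $x^\alpha$.

**Part (a).** Let $a=(1+1/N)w$. For $R\succeq0$,

$$\begin{aligned}\det(I+ARA^\top)&\le\det\big(I+A(I+R)A^\top\big)\\&=\det(I+R)\det\big((I+R)^{-1}+A^\top A\big)\\&\le\det(I+R)\det(I+AA^\top).\end{aligned}$$

By Hadamard's inequality the last determinant is at most $(1+a^2)^N$. Also,

$$I+(AQA^\top+I)/N\preceq(1+1/N)(I+AQA^\top/N).$$

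The update between frames therefore increases $\Phi_N$ by at most $N\log(1+a^2)+1$.

Define $y$ by $k\log(1+y)=N\log(1+a^2)+2$. Suppose a diagonal entry exceeds $Ny$ after the $k$ observations of a frame. Diagonal entries only decrease during a frame, so each greedy choice had $Q_{ii}>Ny$. By (7), this frame and the following update lower $\Phi_N$ by at least one.

The potential is nonnegative and initially less than $D$. Hence one of the first $D$ frames ends with $\operatorname{tr}Q\le N^2y$, and then $\|P\|\le1+a^2N^3y$. Since $k\ge2$, we have $1+y\le e^2(1+w^2)^{1/p}$ and $a\le3w/2$. This proves (a).

**Part (b).** Put $\beta=48\kappa/p$ and $\alpha=1/(1+\beta)$. Choose $p_0(w)$ so that $(4w^2)^{-\alpha}\le2$.

Condition on the matrix $R$ at the end of a frame. Let $Q_j$ be the matrix after $j$ draws of the next frame, and set

$$B=[A,\ 2wI],\qquad R_0=\operatorname{diag}\big(R,(2w)^{-2}I\big).$$

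Then $Q_j=BR_jB^\top$ for matrices $0\preceq R_j\preceq R_0$, obtained by conditioning the covariance $R_0$ on the observed rows of $B$. Put $\psi=\Psi(R_0)\le\Psi(R)+2N$ and $\mathcal D_j=\sum_i(Q_j)_{ii}^\alpha$.

Concavity gives $\Psi(Q_j)\le\mathcal D_j$. We need a second comparison. Horn's inequality for singular values states that $\sum_i\sigma_i(YZ)^q\le\sum_i\sigma_i(Y)^q\sigma_i(Z)^q$ for all $q>0$ (Horn and Johnson 1991, Theorem 3.3.14). Apply it with $Y=BR_j^{\alpha/2}$, $Z=R_j^{(1-\alpha)/2}$ and $q=2\alpha$. Hölder's inequality then gives

$$\Psi(Q_j)\le\big(\operatorname{tr}BR_j^\alpha B^\top\big)^\alpha\psi^{1-\alpha}.$$

Each row $B_i$ has squared norm at most $8w^2$, so Jensen's inequality gives

$$B_iR_j^\alpha B_i^\top\le(8w^2)^{1-\alpha}(Q_j)_{ii}^\alpha\le16w^2(Q_j)_{ii}^\alpha.$$

Thus $\mathcal D_j/\psi\ge(\Psi(Q_j)/\psi)^{1+\beta}/(16w^2)$.

By (7), a uniform draw lowers $\Psi$ by at least $\mathcal D_j/N$ on average. With $z_j=\mathbb E[\Psi(Q_j)\mid R]/\psi$, convexity yields

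$$z_{j+1}\le z_j-\frac1N\max\Big(z_j,\frac{z_j^{1+\beta}}{16w^2}\Big).$$

As long as these numbers are positive, the second term implies $z_{j+1}^{-\beta}\ge z_j^{-\beta}+\beta/(16w^2N)$. After $\lfloor k/2\rfloor\ge k/3$ draws, we obtain $z^{-\beta}\ge\kappa/w^2\ge e^{-\kappa}$, so $z\le e^{p/48}$. By the first term, the remaining draws multiply this bound by at most $e^{-p/2}$. Consequently

$$\mathbb E[\Psi(Q_k)\mid R]\le e^{-p/3}\big(\Psi(R)+2N\big).\tag{8}$$

At the end of the first frame, $\Psi\le Nb$. Iterating (8) and using $p\ge2/N$, we find $\mathbb E\Psi\le N+6N/p\le4N^2$ at the end of frame $D$. With probability at least $1/2$, the matrix then has norm at most $(8N^2)^{1/\alpha}$. The final update, with $\|A\|^2\le4w^2N$, proves (b).

**Part (c).** We have $\operatorname{tr}Q^{|i}\le\operatorname{tr}Q-Q_{ii}$ and $\|A\|^2\le e^{p/2}$. Hence

$$\mathbb E[\operatorname{tr}Q_k\mid R]\le e^{-p}(e^{p/2}\operatorname{tr}R+N).$$

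This implies (8) with $\alpha=1$, and the same conclusion follows using $\|A\|^2\le2$. □

## Appendix B: Proof of Proposition 1

### B.1 Preliminary bounds

We bound powers of $W$ through its Schur form, as do Tsiamis and Pappas (2021). The diagonal part has norm $\rho\le1-1/\tau$, and the strictly triangular part has norm at most $w\sqrt N$. Products containing $N$ strictly triangular factors vanish. Therefore

$$\sum_{t\ge0}\|W^t\|\le\sum_{j<N}(w\sqrt N)^j\sum_{t\ge j}\binom tj\rho^{t-j}\le\sum_{j<N}(w\sqrt N)^j\tau^{j+1}\le e^\Lambda.\tag{9}$$

In particular, $\mathbb E\|X_t\|^2\le Ne^{2\Lambda}$.

Let $\mathcal K$ be the convex set of matrices allowed in the relevant part of Lemma 1. It contains the Frobenius ball of radius $\epsilon/(2N)$ around $W$, and it lies in the ball of radius $2w\sqrt N$ around zero. In all three cases, $0\le\log M\le C\Lambda^2$.

### B.2 One round produces a separating half-space

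Let $0<\gamma,\eta<1/2$. Put $K=\Lambda/\gamma$ and $b=2Ne^{4\Lambda}/\gamma$. We write $\lesssim$ for inequality up to a factor $K^C$. Thus $D\lesssim1$. For a sufficiently large absolute constant $C_0$, define

$$h=\lceil K^{C_0}M^2/\eta^2\rceil>D,\qquad H=h\lceil\log 2b\rceil,\qquad t_*=H+2h.$$

A round consists of frames $1,\dots,t_*+H+1$, in local time. It uses flags only in $\mathcal I=\{t:|t-t_*|\le H\}$, and returns

$$G=\sum_{t\in\mathcal I}\omega_tG_t,\qquad \omega_t=e^{-|t-t_*|/h}.$$

**Lemma 3** *Condition on the past up to time $0$, including $X_0$ and the trial matrix $A\in\mathcal K$. Suppose $\|X_0\|^2\le Ne^{2\Lambda}/\gamma$ and $\|W-A\|_F\ge\eta$. With probability at least $1-\gamma$, we have $G\ne0$ and*

$$\langle G,W-A\rangle\ge\varrho\|G\|_F,\qquad \varrho=\eta^2/(K^CMb).$$

*Proof* All expectations are conditional on this past. Put $\Delta=W-A$ and $\delta=\|\Delta\|_F$, so that $\eta\le\delta\lesssim1$. By (9), $\mathbb E\|X_t\|^2\le b$ for all $t\ge0$. For $t\ge1$, define

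$$q_t=\mathbb E\|\Delta X_t\|^2=\|\Delta W^tX_0\|^2+\sum_{s=0}^{t-1}\|\Delta W^s\|_F^2,\qquad V=\sum_{t\in\mathcal I}\omega_tq_t.$$

Since $\delta^2\le q_t\le b\delta^2$, we have

$$V\ge h\delta^2,\qquad \sum_{t\ge1}\omega_tq_t\le V+2he^{-H/h}b\delta^2\le2V.\tag{10}$$

*Step 1: no single time dominates.* We claim that, for $t\ge h$,

$$q_t\le\frac Nh\sum_{|s-t|<h}q_s.\tag{11}$$

The second term of $q_t$ is nondecreasing, so it satisfies this inequality. For the first term we use a shift argument similar to those for exponential sums (Chen and Price 2019). Put $x_s=W^sX_0$ and $\Gamma=\sum_{s=0}^{h-1}x_sx_s^\top$. With $\Gamma^+$ the pseudoinverse, $\sum_{s<h}x_s^\top\Gamma^+x_s\le N$. So some $s_0<h$ satisfies $x_{s_0}x_{s_0}^\top\preceq(N/h)\Gamma$. Multiply by $\Delta W^{t-s_0}$ and its transpose, and take traces. This proves (11).

Let $\bar q_t=\max_{t-D\le s\le t}q_s$. The weights change by at most a factor $e$ over $h$ frames, so (10) and (11) give

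$$\omega_t\bar q_t\le2e^2NV/h\qquad(t\in\mathcal I).\tag{12}$$

*Step 2: the sampling error is small.* Put $\zeta_t=\langle G_t,\Delta\rangle$. The flags and probe indices of this round are independent of the activity. Each $t\in\mathcal I$ is flagged with the same probability $\pi\ge c/D$. For shotgun sampling this follows from Lemma 1. Given the whole path $X$,

$$\mathbb E[\zeta_t\mid X]=\pi\big(\|\Delta X_t\|^2+\xi_t^\top\Delta X_t\big).\tag{13}$$

Let $f_t=X_t-\hat X_t$. At a flagged time, (4) gives

$$\tilde Y-A\tilde X=Ne_le_l^\top(Af_t+d_t)-NAe_ie_i^\top f_t,\qquad \tilde X'=X_t+(Ne_je_j^\top-I)f_t.$$

Define $F_t^2=\sum_{s=t-D}^t(\|X_s\|^2/b+\|d_s\|^2)$. By (3), $\|f_t\|^2\le MF_t^2$, and hence

$$|\zeta_t|\lesssim MF_t(\|\Delta X_t\|+\delta F_t),\qquad \|G_t\|_F\lesssim MF_t(\|X_t\|+F_t).\tag{14}$$

Since $\mathbb E\|d_s\|^2=q_s+N$, we have $\mathbb EF_t^2\lesssim1+\bar q_t$. Every Gaussian vector $Y$, whatever its mean, satisfies $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$. Using Cauchy–Schwarz and $\eta^2\le\delta^2\le\bar q_t$, we obtain

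$$\mathbb E\zeta_t^2\lesssim M^2(1+\bar q_t)\big(q_t+\delta^2(1+\bar q_t)\big)\lesssim M^2\bar q_t^{\,2}/\eta^2.$$

Given $X$, the variables $\zeta_s$ and $\zeta_t$ are independent when $|s-t|>2D+2$. By (12) and $|\mathcal I|\lesssim h$,

$$\mathbb E\Big(\sum_{t\in\mathcal I}\omega_t\big(\zeta_t-\mathbb E[\zeta_t\mid X]\big)\Big)^2\lesssim\frac{M^2V^2}{h\eta^2}.\tag{15}$$

The noise terms in (13) are martingale differences, so also

$$\mathbb E\Big(\sum_{t\in\mathcal I}\omega_t\xi_t^\top\Delta X_t\Big)^2\le V\le\frac{V^2}{h\eta^2}.\tag{16}$$

*Step 3: the signal is large.* A nonzero polynomial $U$ of degree at most two in Gaussian variables satisfies $\Pr(|U|\le x\,\mathbb E|U|)\le C\sqrt x$ (Carbery and Wright 2001, Theorem 8). Apply this to $U=\sum_{t\in\mathcal I}\omega_t\|\Delta X_t\|^2$, whose mean is $V$. It gives $U\ge c\gamma^2V$ except with probability $\gamma/4$.

If $C_0$ is large enough, Chebyshev's inequality applied to (15) and (16) now gives

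$$\langle G,\Delta\rangle\ge c\pi\gamma^2V\ge c\pi\gamma^2h\eta^2$$

with total failure probability at most $3\gamma/4$. Finally, (14) gives $\mathbb E\|G\|_F\lesssim hMb$. By Markov's inequality, $\|G\|_F\lesssim hMb$ except with probability $\gamma/4$. Dividing the two bounds proves the lemma. □

### B.3 Combining the rounds

Identify matrices with vectors in $\mathbb R^n$, where $n=N^2$. Maintain an ellipsoid $\mathcal E=\{A_0+B^{1/2}z:\|z\|\le1\}$, initially the ball of radius $2w\sqrt N$ around zero.

We use the shallow-cut lemma (Grötschel et al. 1988, Section 3.3). For $G\ne0$, the set

$$\Big\{W'\in\mathcal E:\ \langle G,W'-A_0\rangle\ge-\tfrac1{2n}\langle G,BG\rangle^{1/2}\Big\}\tag{17}$$

lies in an explicitly computable ellipsoid of volume at most $e^{-c/n}\operatorname{vol}\mathcal E$.

Allow $J=\lceil C_1\Lambda^6\rceil$ rounds, and take $\gamma=1/(30J)$ and $\eta=\gamma\epsilon/(4N^3)$. Each round proceeds as follows.

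1. If $\operatorname{tr}B\le\epsilon^2$, stop and output $A_0$.
2. Otherwise choose $j$ with $B_{jj}>\epsilon^2/n$. Set $A=A_0+xBe_j/\sqrt{B_{jj}}$, where $x$ is uniform on $[0,1/(2n)]$.
3. If $A\in\mathcal K$, compute $G$ as in B.2. Otherwise choose $G\neq0$ with $\langle G,W'-A\rangle\ge0$ on $\mathcal K$, using a violated norm constraint, and let the same number of frames pass.
4. If $G\ne0$, replace $\mathcal E$ by the smaller ellipsoid containing (17).

Round starting times are deterministic. By stationarity and Markov's inequality, the condition on $X_0$ in Lemma 3 fails with probability at most $\gamma$ in each round. Coordinate $j$ of $A$ is uniform on an interval of length at least $\epsilon/(2N^3)$, so $\|A-W\|_F<\eta$ has probability at most $\gamma$. Including the failure probability in Lemma 3, the probability of any failure is at most $3J\gamma=0.1$.

Suppose there is no failure. Every half-space $\{W':\langle G,W'-A\rangle\ge0\}$ then contains the ball of radius $\varrho\le\epsilon/(2N)$ around $W$. By Cauchy–Schwarz, its intersection with $\mathcal E$ lies in (17). So every ellipsoid contains that ball. Comparing volumes, the number of cuts is at most

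$$CN^4\log(2w\sqrt N/\varrho)\le CN^4(\Lambda^2+\log J),$$

which is less than $J$ for large $C_1$. The procedure therefore stops, with $\|A_0-W\|_F^2\le\operatorname{tr}B\le\epsilon^2$.

It uses at most $J(2H+2h+1)\le\Lambda^CM^2/\epsilon^2$ frames. Each frame needs at most one filter run of length $D\le\Lambda^C$, which gives the stated operation count. □

## Appendix C: Proofs of the lower bounds

### C.1 Proof of Lemma 2

Let $\theta=\pm2\epsilon$. By (5), the activity under $W_\pm$ is

$$X_t=Z_t+vx_t+uy_t,\qquad x_t=v^\top\xi_{t-1},\quad y_t=\theta x_{t-1}+u^\top\xi_{t-1},$$

with $Z$ independent of $(x,y)$. Add independent $\mathcal N(0,M)$ noise to every $x_t$ and $y_t$, obtaining $\tilde x_t$ and $\tilde y_t$. We will simulate the strategy's record from these noisy variables without knowing $\theta$.

Consider the kernel

$$\Gamma\big((i,t),(j,s)\big)=\operatorname{Cov}(Z_{it},Z_{js})-M\mathbf 1_{t=s}(u_iu_j+v_iv_j).$$

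It need not be positive semidefinite globally, but by Definition 1 it is so on each masked pattern. When the strategy requests $(i,t)$, draw $\tilde Z_{it}$ from the centered Gaussian law with covariance $\Gamma$, conditioned on the values already drawn. Return $\tilde Z_{it}+v_i\tilde x_t+u_i\tilde y_t$.

For a fixed masked pattern, the returned values are centered Gaussian with the covariance of the true readings, so they have the same law. This extends to adaptive strategies. Fix the strategy's internal randomness. The event that it follows a specified pattern is determined by the values on that pattern. Thus the probability of following that pattern and obtaining values in a specified set is the same in both experiments. Summing over the finitely many patterns shows that the records have the same law.

It remains to compare the two laws of $(\tilde x_t,\tilde y_t)_{t=1}^T$. The pairs $(\tilde x_t,\tilde y_{t+1})$ are independent, with variances $1+M$ and $1+M+\theta^2$ and covariance $\theta$. The unpaired variables $\tilde y_1,\tilde x_T$ are independent of these pairs and do not reveal the sign. The Kullback–Leibler divergence per pair is

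$$\frac{2\theta^2}{(1+M)(1+M+\theta^2)-\theta^2}\le\frac{8\epsilon^2}{M^2}.$$

Pinsker's inequality and data processing finish the proof. □

### C.2 Proof of Theorem 1(b)

Put

$$g=\max(2,w/2),\qquad\mu=\min(1,w^2/16),\qquad m=16k,\qquad L=\lfloor\mu N/(4m)\rfloor.$$

Then $g^2\mu=w^2/4$ and $\mu\log g\ge c\kappa$. We claim that, for $p\le p_0(w)$, there are $N\times m$ matrices $U_1,\dots,U_L$ with jointly orthonormal columns such that

$$\sum_l\|U_l^\top e_i\|^2\le\mu,\qquad \|U_l^\top a\|\le p^{3/8}\|a\|,\qquad\|U_L^\top a\|\ge p^{5/8}\|a\|\tag{18}$$

for all $i$, all $l$ and all $a$ with at most $k$ nonzero entries.

Choose the columns as a uniformly random orthonormal frame. Let $\ell$ be the squared length of the projection of a fixed unit vector on a random $d$-dimensional subspace. Dasgupta and Gupta (2003, Lemma 2.2) bound both $\Pr(\ell\le xd/N)$ for $x<1$ and $\Pr(\ell\ge xd/N)$ for $x>1$ by $(xe^{1-x})^{d/2}$. We apply this three times, with $p$ small and hence $N\ge2/p$ large.

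- Since $\mu N/8\le mL\le\mu N/4$, the first condition fails with probability at most $Ne^{-\mu N/10}$.
- There are at most $(e/p)^k$ supports of size $k$, and each unit sphere has a $1/2$-net of size $5^k$. It suffices to have $\|U_l^\top a\|\le p^{3/8}/2$ on these nets. This fails with probability at most $L(5e/p)^k\exp(-kp^{-1/4}/16)$.
- Each sphere has a $p^{5/8}$-net of size $(3p^{-5/8})^k$. It suffices to have $\|U_L^\top a\|\ge2p^{5/8}$ on these nets. Each point fails with probability at most $p^{2k}$, so the total is at most $(3ep^{3/8})^k$.

Since $L\le1/p$, the three bounds sum to less than one for small $p$. This proves the claim.

Let $g_*=wp^{-3/8}/2$ and define

$$W_0=g\sum_{l=1}^{L-2}U_{l+1}U_l^\top+g_*U_LU_{L-1}^\top.$$

Choose orthonormal $u,v$ orthogonal to all the $U_l$. Then (5) holds. By (18), each row of $W_\pm$ has squared norm at most $g^2\mu+g_*^2p^{3/4}+4\epsilon^2\le w^2$.

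Let $a_t$ be supported on an arbitrary pattern, with $a_t=0$ outside $1\le t\le T$, and put $\|a\|^2=\sum_t\|a_t\|^2$. In $\sum_ta_t^\top Z_t$, the independent standard Gaussian vectors $U_1^\top\xi_s$ have coefficients

$$\phi_s=g^{L-2}g_*U_L^\top a_{s+L}+\sum_{l=1}^{L-1}g^{l-1}U_l^\top a_{s+l}.$$

The triangle inequality, (18) and $g\ge2$ give

$$\Big(\sum_{s\in\mathbb Z}\|\phi_s\|^2\Big)^{1/2}\ge g^{L-2}\big(g_*p^{5/8}-2p^{3/8}\big)\|a\|\ge g^{L-2}p^{3/8}\|a\|,$$

provided $p^{1/8}\le w/6$. The remaining noise components only add variance. Every pattern is therefore $M$-masked with $M=g^{2L-4}p^{3/4}$.

Since $L\ge\mu/(64p)-1$, we have $\log M\ge c\kappa/p$ for $p\le p_0(w)$. Inequality (6) proves the theorem, after decreasing $c$ and $p_0(w)$. □

### C.3 A network of chains

Let $\nu=\lceil4/w^2\rceil$ and, for the rest of the paper, $g=w\sqrt\nu\ge2$. Then $\nu^{-1}\log g\ge c\kappa$.

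A *chain* has $L$ layers of $\nu$ neurons, with all weights from one layer to the next equal to $w/\sqrt\nu$. Its nonzero rows have norm $w$. The *signal* of a layer is its total activity divided by $\sqrt\nu$. Each layer multiplies the signal by $g$.

Take $r+1$ bundles, numbered $0,\dots,r$, of $m$ chains each, with $r\ge3$. Let $o_j$ be the sum of the last-layer signals of bundle $j$, divided by $\sqrt m$. Add an *output* neuron $0$ receiving $(w/2)o_0$. Add *relay* neurons $j=1,\dots,r$ receiving $(w/2)(o_j-o_{j+1})$, with indices cyclic in $1,\dots,r$. All other neurons are unconnected. This defines $W_0$.

Set $u=e_0$ and $v=r^{-1/2}\sum_{j=1}^re_j$. The relay inputs sum to zero, and neither the relays nor the output have outgoing weights in $W_0$. So (5) holds. The rows of $W_\pm$ have norm at most $w$.

**Lemma 4** *Put $S_t=\emptyset$ for $t\le0$. Suppose that, for each $1\le t\le T$:*

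1. *some relay is absent from $S_t$;*
2. *each bundle has a chain whose layer $l$ is disjoint from $S_{t-L-1+l}$ for all $l=1,\dots,L$.*

*Then the pattern is $M$-masked with $M=w^2g^{2L-2}/(4mr^2)$.*

*Proof* For each bundle $j$ and time $t$, choose a chain as in condition 2. Consider the noise in its first-layer signal at time $t-L$. These variables are independent standard Gaussians. Each affects the observed coordinates only through the output or the relays at time $t$.

Put $\lambda=wg^{L-1}/(2\sqrt m)$. In $\sum_ta_t^\top Z_t$, these variables have coefficient $\lambda a_{0t}$ for bundle $0$, and $\lambda(a_{jt}-a_{j-1,t})$ for bundles $j=1,\dots,r$, again with cyclic indices. By condition 1, some relay has $a_{jt}=0$. Hence

$$(v^\top a_t)^2\le r\max_{1\le j\le r}a_{jt}^2\le r^2\sum_{j=1}^r(a_{jt}-a_{j-1,t})^2.$$

Summing the squared coefficients proves the lemma. □

### C.4 Proof of Theorem 2(b)

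Take $m=\lceil N^{1/2}\rceil$, $r=\lceil N^{1/4}\rceil$ and $L=\lfloor\log N/(16\nu p)\rfloor$. For $N^{-1/5}\le p\le p_0(w)$, the construction uses at most $CN^{19/20}\log N\le N/2$ neurons. The constant in Lemma 4 satisfies

$$\log M\ge c_1\kappa\log N/p$$

with $c_1>0$ absolute.

Fix a pattern and assign the roles of the construction to distinct neurons uniformly at random. Given all earlier assignments, the next neuron falls in a prescribed set $S_t$ with probability at most $2p$. For fixed $t$, each chain therefore meets condition 2 with conditional probability at least $(1-2p)^{\nu L}\ge N^{-1/4}$. All relays lie in $S_t$ with probability at most $(2p)^r$. A union bound shows that the hypotheses of Lemma 4 fail with probability at most $T(r+2)e^{-N^{1/4}}$.

The pattern of an open-loop strategy is independent of the network and its activity. We may therefore average Lemma 2 over both patterns and assignments. For some assignment, the total variation distance between the two records is at most

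$$T(r+2)e^{-N^{1/4}}+2\epsilon\sqrt T/M.$$

Suppose $T\le N^{c_1\kappa/p}$. Then $T\le M$ and $\log T\le c_1\kappa N^{1/5}\log N$. For small enough $p_0(w)$, the displayed bound is below $0.8$, so the strategy does not succeed. □

### C.5 Proof of Theorem 3

Take $m=5$, $r=3$ and $L=\lfloor N/(28\nu)\rfloor$. For small $p$, divide the blocks into six groups, each containing at least $N/7$ neurons and at least four blocks. In each of the first five groups, place one chain from each of the four bundles. Place the output and the relays in four different blocks of the sixth group.

No frame contains all three relays. Since $L\le T_b$, any $L$ consecutive frames involve at most four blocks, and so miss one of the first five groups entirely. Both conditions of Lemma 4 hold, with $M=w^2g^{2L-2}/180$.

For $p\le p_0(w)$, the size $N$ is large enough that $\log M\ge c\kappa N$. Inequality (6) completes the proof. □
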